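\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fI}{\mathsf{I}}
\newcommand{\fT}{\mathsf{T}}
\newcommand{\fQ}{\mathsf{Q}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\fZ}{\mathsf{Z}}
\newcommand{\Stwo}{\Sigma_2^{\mathrm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Bilevel mixed-integer quadratic optimization with a convex follower\\
admits polynomial-size solutions, up to exactly four obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Buchheim proved that bilevel linear optimization belongs to NP and
  that a valid ``big M'' can be computed in polynomial time. We extend
  these results to problems with quadratic objective functions and
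  unbounded mixed-integer variables on both levels, where the
  follower's objectives are convex. Unless one of four combinations of
  terms occurs, every yes-instance has a solution of polynomial size,
  in the optimistic and in the pessimistic scenario. The problem then
  belongs to NP for any fixed number of integer follower variables and
  to~$\Stwo$ in general. None of the four combinations can be
  admitted. Three of them make the problem undecidable. The fourth
  makes the pessimistic problem undecidable, while the optimistic
  problem stays decidable but may have only irrational solutions.
\end{abstract}

\section{Introduction}

We study bilevel problems with linear constraints, quadratic objective
functions, and mixed-integer variables. An instance consists of
$A\in\Q^{k\times n}$, $B\in\Q^{k\times m}$, $a\in\Q^k$,
$T\in\Q^{r\times n}$, $W\in\Q^{r\times m}$, $h\in\Q^r$, two rational
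polynomials~$F$ and~$f$ of degree at most two, and domains
$X=\Z^{n'}\times\R^{n-n'}$ and $Y=\Z^{p}\times\R^{m-p}$. The leader
solves
\begin{equation}\label{bqp}\tag{BQP}
\begin{array}{ll}
  \min & F(x,y)\\
  \textnormal{~s.t.} & Ax+By\le a,~x\in X\\
  & y\in S(x)\;,
\end{array}
\end{equation}
where~$S(x)$ is the set of optimal solutions of the follower's problem
\begin{equation}\label{ll}\tag{LL}
\begin{array}{ll}
  \min & f(x,y)\\
  \textnormal{~s.t.} & y\in Y(x):=\{y\in Y\mid Tx+Wy\le h\}\;.
\end{array}
\end{equation}
We write~$y=(u,v)$ with~$u\in\Z^p$ and~$v\in\R^{m-p}$. No variable is
assumed to be bounded.

In the \emph{optimistic} scenario, the leader selects~$y\in S(x)$. In
the \emph{pessimistic} scenario, she pays~$\sup_{y\in S(x)}F(x,y)$,
and~$x$ is feasible if~$S(x)$ is non-empty, this supremum is finite,
and all~$y\in S(x)$ satisfy the coupling constraints~$Ax+By\le a$.
Here the follower uses~$-F$ to break ties. By the \emph{follower's
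objectives} we therefore mean~$f$ in the optimistic scenario and
both~$f$ and~$-F$ in the pessimistic one. An instance is \emph{convex}
if the follower's objectives are convex in~$y$ for each fixed~$x$.
Thus products of leader and follower variables are allowed, and~$F$ is
arbitrary in the optimistic scenario.

With linear objectives, Problem~\eqref{bqp} is NP-hard for continuous
variables and $\Stwo$-hard for binary variables~\cite{jeroslow85}.
Upper bounds are more recent. Buchheim~\cite{buchheim23} proved that
the continuous linear problem belongs to NP in both scenarios. For the
optimistic scenario, he also showed that a valid big M for the
KKT-based reformulation~\cite{fortuny81} can be computed efficiently,
although verifying a given one is hard~\cite{kleinert20}. Sugishita
and Carvalho~\cite{sc-multi} obtained matching upper bounds for
optimistic multilevel linear problems with continuous or mixed-binary
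variables. The work closest to ours is their paper~\cite{sc-int}. It
shows that the optimistic problem belongs to~$\Stwo$ if \emph{all}
variables are integer and both objectives are linear, and to NP if in
addition~$m$ is fixed. It also extends $\Stwo$-membership to
objectives with terms~$x_iy_j$, again for integer variables. Related
work concerns the representability of mixed-integer bilevel
sets~\cite{basu21}, continuous problems in fixed
dimension~\cite{ketkov25}, the hardness of polynomial bilevel
problems~\cite{bolte24}, and algorithms for integer followers with a
convex quadratic objective~\cite{gaar22,sv24}.

For~\eqref{bqp} in general, even decidability is in question. The
optimality of a response is expressed by quadratic inequalities, and
integer optimization with quadratic constraints is
undecidable~\cite{jeroslow73}. We show that, for convex instances, the
answer depends on the following five \emph{features}:
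\begin{itemize}\itemsep0pt
\item[$\fI$:] the follower has integer variables;
\item[$\fT$:] a continuous leader variable occurs in the follower's constraints;
\item[$\fQ$:] a follower's objective contains a term~$v_iv_j$, possibly with~$i=j$;
\item[$\fC$:] a follower's objective contains a term~$x_iv_j$ with~$x_i$ continuous;
\item[$\fZ$:] a follower's objective contains a term~$x_iv_j$ with~$x_i$ integer.
\end{itemize}
The four \emph{obstructions} are the sets $\{\fI,\fT,\fZ\}$,
$\{\fI,\fT,\fC\}$, $\{\fI,\fT,\fQ\}$, and $\{\fI,\fQ,\fC\}$. For a
set~$\Phi$ of features, consider the decision version of~\eqref{bqp}
on convex instances having no feature outside~$\Phi$. We prove the
following classification.
\begin{center}
\begin{tabular}{l|c|c}
  obstructions contained in~$\Phi$ & optimistic & pessimistic\\\hline
  none & \multicolumn{2}{c}{polynomial-size solutions; in~$\Stwo$; in NP for fixed~$p$}\\\hline
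  only $\{\fI,\fQ,\fC\}$ & decidable, $\exists\R$-hard, irrational solutions & undecidable\\\hline
  one of the other three & undecidable & undecidable
\end{tabular}
\end{center}

We call a convex instance \emph{regular} if its features contain no
obstruction. Equivalently, at least one of the following holds:
\begin{center}
\begin{tabular}{ll}
  (a) $\fI$ is absent; & (b) $\fQ$, $\fC$, and $\fZ$ are absent;\\
  (c) $\fT$ and $\fC$ are absent;\qquad\qquad & (d) $\fT$ and $\fQ$ are absent.
\end{tabular}
\end{center}
All bilevel mixed-integer linear problems are regular. So are all
convex instances in which the follower is purely continuous, the
follower is purely integer, or the leader is purely integer. The first
row of the table thus contains all bilevel membership results stated
above. The optimistic scenario in case~(a) also follows directly from
the KKT conditions and~\cite{ddm17}, and we do not claim it as new.

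After collecting tools for single-level problems
(Section~\ref{sec_tools}), we prove the first row of the table
(Section~\ref{sec_np}). We then derive polynomial-size KKT-based
reformulations for continuous followers in both scenarios
(Section~\ref{sec_bigm}). Finally, we prove the other two rows and
show that convexity cannot be dropped (Section~\ref{sec_neg}).

\section{Short solutions of single-level problems}\label{sec_tools}

We write~$\|\cdot\|$ for the largest absolute value of an entry of a
vector or matrix, $\prec$ for the lexicographic order on~$\R^2$,
and~$\N=\{0,1,\dots\}$. Standard facts on polyhedra and encoding
lengths can be found in~\cite{schrijver86}. In this section, $\ell$ is
the dimension and~$\beta\ge2$ is an integer bounding the data. A real
number, vector, or matrix is \emph{small} if its norm is at
most~$2^{\mathrm{poly}(\ell,\log\beta)}$. It is \emph{short} if it is
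rational of encoding length~$\mathrm{poly}(\ell,\log\beta)$. Each use
of these words refers to a polynomial that is independent of the
instance.

Our aim is Lemma~\ref{lem_short}. For polyhedra, its first assertion
is due to Vavasis~\cite{vavasis90} in the continuous case and to Del
Pia, Dey, and Molinaro~\cite{ddm17} in the mixed-integer case. We need
it for sets with exponentially many, possibly strict, inequalities.
The first two lemmas adapt arguments from these papers and will also
be used on their own.

\begin{lemma}\label{lem_den}
  Let $P=\{z\in\R^\ell\mid Gz\le b\}$ and $\varphi_j(z)=\frac12z^\top
  H_jz+c_j^\top z$ for~$j=1,2$, where~$G$ and the symmetric
  matrices~$H_1,H_2$ are integer and of norm at most~$\beta$.
  Let~$D_0$ be a positive integer such that~$D_0b$ is integer, and
  assume that~$D_0c_1,D_0c_2$ are integer or that~$H_1=H_2=0$.
  If~$(\varphi_1,\varphi_2)$ has a lexicographic minimizer on~$P$,
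  then it has one in~$(D_0D)^{-1}\Z^\ell$ for a small positive
  integer~$D$.
\end{lemma}
\begin{proof}
  After scaling~$z$, we may assume~$D_0=1$. Choose a lexicographic
  minimizer~$\bar z$ with a maximal set of active constraints, and
  let~$L_0$ be the affine space on which these hold with equality.
  For~$j=1,2$, let~$L_j$ be the set of stationary points of the
  restriction of~$\varphi_j$ to~$L_{j-1}$. If non-empty, this is an
  affine space on which~$\varphi_j$ is constant. As~$P$ contains a
  neighborhood of~$\bar z$ in~$L_0$, we obtain first~$\bar z\in L_1$
  and then~$\bar z\in L_2$. Moreover~$L_2\subseteq P$, since a segment
  from~$\bar z$ to a point of~$L_2\setminus P$ would contain a
  minimizer with an additional active constraint. Hence all points
  of~$L_2$ are lexicographic minimizers.

  If~$H_1=H_2=0$, then~$L_2=L_0$. Otherwise, write
  $$L_j=\{z\in L_{j-1}\mid K_j^\top(H_jz+c_j)=0\}\;,$$
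  where the columns of~$K_j$ span the linear space parallel
  to~$L_{j-1}$. By Cramer's rule, first~$K_1$ and then~$K_2$ can be
  chosen small and integer. In both cases, $L_2$ is given by equations
  with a small integer matrix and an integer right hand side. It thus
  contains a point whose common denominator is a subdeterminant of
  this matrix, up to sign.
\end{proof}
The bound on~$D$ does not depend on~$b$, $c_1$, $c_2$, $D_0$, or the
number of rows of~$G$.

\begin{lemma}\label{lem_cop}
  There is a small integer~$\Lambda$, computable from~$\ell$
  and~$\beta$, with the following property. Let $\psi(w)=\frac12w^\top
  Hw+c^\top w$ with~$H\in\Z^{\ell\times\ell}$ symmetric,
  $c\in\R^\ell$, and~$\|H\|,\|c\|\le\beta$. Then
  \begin{itemize}\itemsep0pt
  \item[(i)] some~$e\in\N^\ell$ with~$\|e\|\le\Lambda$ satisfies
    $(e^\top He,c^\top e)\prec0$, so that~$\psi(te)\to-\infty$
    for~$t\to\infty$, or
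  \item[(ii)] $\psi$ attains its minimum over~$\N^\ell$ in a point of
    norm at most~$\Lambda$.
  \end{itemize}
\end{lemma}
\begin{proof}
  For~$\emptyset\ne J\subseteq\{1,\dots,\ell\}$, let~$\eta_J$ be the
  minimum of~$e^\top He$ over all~$e\ge0$ with support in~$J$
  and~$\sum_ie_i=1$. By Lemma~\ref{lem_den}, it is attained in a point
  with common denominator at most~$\rho$, for a small
  integer~$\rho$. Clearing the denominator yields a non-zero
  vector~$e^J\in\N^\ell$ with~$\|e^J\|\le\rho$. Also, $\eta_J>0$
  implies~$\eta_J\ge\rho^{-2}$. Set~$\Lambda:=8\beta\ell^2\rho^4$ and
  assume that~(i) fails. Then all~$\eta_J$ are non-negative.
  If~$\eta_J=0$, then~$c^\top e^J\ge0$, and~$He^J\ge0$ because~$e^J$
  minimizes~$e^\top He$ over the non-negative orthant.

  Given~$w\in\N^\ell$, let~$J:=\{i\mid w_i\ge\rho\}$.
  If~$J\neq\emptyset$ and~$\eta_J=0$, then~$w-e^J\in\N^\ell$ and
  $$\psi(w)-\psi(w-e^J)=(w-e^J)^\top He^J+c^\top e^J\ge0\;.$$
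  We replace~$w$ by~$w-e^J$ and repeat until~$J=\emptyset$
  or~$\eta_J>0$. In the first case, $\|w\|<\rho$. In the second case,
  let~$\sigma:=\sum_{i\in J}w_i\ge1$. The other entries of~$w$ sum to
  at most~$\ell\rho$, so that
  $$\psi(w)\ge\frac{\sigma^2}{2\rho^2}-4\beta\ell^2\rho^2\sigma\;.$$
  Hence~$\sigma\le\Lambda$ or~$\psi(w)>0=\psi(0)$. This proves~(ii).
\end{proof}

A subset of~$\R^\ell$ has \emph{height} at most~$\beta$ if it is a
Boolean combination of inequalities~$c^\top z\le\gamma$ with
integer~$c,\gamma$ of norm at most~$\beta$. There are only finitely
many such inequalities, so these sets are closed under complements and
under arbitrary unions and intersections. Each of them is a union of
\emph{cells}, where two points belong to the same cell if each of the
functions~$c^\top z-\gamma$ has the same sign in both.

A cell~$O$ is convex and relatively open. Its closure~$\bar O$ is a
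pointed polyhedron with short vertices, whose extreme rays are spanned
by small integer vectors. By Carath\'eodory's theorem, each~$z\in O$
has a representation
\begin{equation}\label{eq_cara}
  z=\sum_i\theta_iz^i+\sum_j\omega_jd^j,\qquad
  \sum_i\theta_i=1,\qquad\theta_i,\omega_j>0\;,
\end{equation}
with at most~$\ell+1$ vertices~$z^i$ and at most~$\ell$ such
vectors~$d^j$. Any other choice of positive coefficients
with~$\sum_i\theta_i=1$ gives another point of~$O$. Indeed, the value
of a function~$c^\top z-\gamma$ at~\eqref{eq_cara} is a combination,
with coefficients~$\theta_i$ and~$\omega_j$, of fixed numbers that are
all non-negative or all non-positive. The next lemma is well known;
compare~\cite{sontag85,sc-multi}.

\begin{lemma}\label{lem_height}
  Let~$E\subseteq\R^\ell$ have height at most~$\beta$. Then every
  coordinate projection of~$E$ has small height.
  If~$E\ne\emptyset$, then~$E$ contains a short point.
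\end{lemma}
\begin{proof}
  For the second claim, take equal~$\theta_i$ and~$\omega_j=1$
  in~\eqref{eq_cara}. For the first, it suffices to project a single
  cell, given by a system~$G'z'+G''z''\le b$ in which some rows are
  strict. By Motzkin's transposition theorem, its projection to~$z'$
  is described by the inequalities~$\pi^\top G'z'\le\pi^\top b$,
  where~$\pi$ runs through generators of the
  cone~$\{\pi\ge0\mid\pi^\top G''=0\}$ and the inequality is strict
  if~$\pi$ uses a strict row. The generators can be chosen integer,
  with at most~$\ell+1$ non-zero entries and norm at
  most~$\ell!\,\beta^\ell$. So the height is at
  most~$(\ell+1)!\,\beta^{\ell+1}$.
\end{proof}

\begin{lemma}\label{lem_short}
  Let~$E\subseteq\R^\ell$ have height at most~$\beta$, and
  let~$Z\subseteq\R^\ell$ be obtained by requiring some coordinates to
  be integer. Let~$\alpha$ and the coefficients of the quadratic
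  polynomial~$F$ be integers of absolute value at most~$\beta$.
  If~$E\cap Z$ contains a point with~$F\le\alpha$, then it contains a
  short such point. If~$F$ attains its minimum on~$E\cap Z$, then it
  has a short minimizer.
\end{lemma}
\begin{proof}
  Let~$z\in E\cap Z$ with~$F(z)\le\alpha$, and let~$O$ be its
  cell. Write~$z$ as in~\eqref{eq_cara}, let~$R$ be the matrix with
  columns~$d^j$, and set~$b:=z-\sum_j(\lceil\omega_j\rceil-1)d^j$.
  Then~$b$ is small, and~$b+Rw\in O\cap Z$ for all non-negative
  integer vectors~$w$. One of these points is~$z$. We apply
  Lemma~\ref{lem_cop} to~$\psi(w):=F(b+Rw)-F(b)$, for
  which~$H=R^\top(\nabla^2F)R$ and~$c=R^\top\nabla F(b)$ are small.

  In case~(i), consider all~$b'\in O$ that agree with~$b$ in the
  integer-constrained coordinates and satisfy $(e^\top He,\nabla
  F(b')^\top Re)\prec0$. They form a set of small height
  containing~$b$, so there is a short such~$b'$. For all~$t\in\N$ we
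  have~$b'+tRe\in O\cap Z$. The polynomial~$t\mapsto F(b'+tRe)$ has
  short coefficients and tends to~$-\infty$. Hence its value is at
  most~$\alpha$ for a small~$t\in\N$, and we are done.

  In case~(ii), we can replace~$z$ by a small point of~$E\cap Z$
  without increasing~$F$. We intersect~$E$ with a small integer box
  containing~$z$ and fix the integer-constrained coordinates to those
  of~$z$. The resulting set has small height. Let~$O'\subseteq E\cap
  Z$ be the cell of~$z$ with respect to this height; it is bounded.

  If~$z$ minimizes~$F$ on~$O'$, it is a stationary point of~$F$ on the
  affine hull of~$O'$. As in the proof of Lemma~\ref{lem_den}, the
  stationary points form an affine space on which~$F$ is constant, and
  here this space has small height. Its intersection with~$O'$
  contains a short point by Lemma~\ref{lem_height}.

  Otherwise, Lemma~\ref{lem_den} yields a short minimizer~$\bar z$
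  of~$F$ on the closure of~$O'$, and~$F(\bar z)<\alpha$. Choose a
  short point~$z^\circ\in O'$. Then $\bar z+(z^\circ-\bar z)/t\in O'$
  for all~$t\ge1$. Since~$\alpha-F(\bar z)$ is positive and short,
  this point satisfies~$F\le\alpha$ for a small integer~$t$.

  Finally, if we start with a minimizer~$z$ on~$E\cap Z$, then neither
  case~(i) nor the case of the last paragraph can occur. The remaining
  argument does not use~$\alpha$ and yields a short minimizer.
\end{proof}

\section{Membership in NP and in $\Stwo$}\label{sec_np}

We begin with the optimistic scenario.

\medskip

\underline{Decision version of~\eqref{bqp}, optimistic scenario}\\[-4ex]
\begin{tabbing}
  Given: \, \= An instance of~\eqref{bqp} and a threshold~$\alpha\in\Q$.\\[1ex]
  Task: \> Determine whether some~$x\in X$ and~$y\in S(x)$ satisfy $Ax+By\le a$ and~$F(x,y)\le\alpha$.
\end{tabbing}
After scaling, all data are integer. From now on, ``small'' and
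``short'' refer to polynomials in the encoding length of the input.

The proof in~\cite{buchheim23} guesses an optimal basis of the
follower's problem, whose reduced costs do not depend on~$x$. No such
basis is available here. Instead, we show that follower optimality is
described, on mixed-integer points, by a set of small height. Then
Lemma~\ref{lem_short} applies. The description rests on the fact
that~$f(x,y+g)-f(x,y)$ is affine in~$(x,y)$ for each fixed step~$g$,
so that the task is to get along with finitely many steps. This is how
test sets are used in~\cite{sc-int} for purely integer problems. The
continuous part of a step ranges over an infinite set, and regularity
is needed to deal with it.

To cover both scenarios, we let~$f_1:=f$ and fix a second
objective~$f_2$. It is either a linear function of~$y$ with small
integer coefficients or, in the pessimistic scenario, equal to~$-F$. A
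\emph{best response} to~$x$ is a lexicographic minimizer
of~$(f_1,f_2)(x,\cdot)$ on~$Y(x)$. For~$f_2=0$, the best responses are
the elements of~$S(x)$. Let~$Q_j$ be the Hessian of~$f_j$ with respect
to~$y$. All instances in this section are convex, so~$Q_1$ and~$Q_2$
are positive semidefinite.

We first keep~$u$ fixed. Let~$E_0$ be the set of
all~$(x,u,v)\in\R^{n+m}$ such that~$v$ is a lexicographic minimizer
of~$(f_1,f_2)(x,u,\cdot)$ subject to~$Tx+Wy\le h$. Let~$\bar W$
consist of the columns of~$W$ belonging to~$v$, and let~$\bar Q$ be
the Hessian of~$f_1$ with respect to~$v$.

\begin{lemma}\label{lem_kkt}
  A point~$(x,y)$ belongs to~$E_0$ if and only if there
  are~$\lambda,\mu\in\R^r$ and~$\nu\in\R^{m-p}$ with
  \begin{subequations}\label{eq_kkt}
    \begin{align}
      & \nabla_vf_1(x,y)+\bar W^\top\lambda=0,\qquad
      \nabla_vf_2(x,y)+\bar W^\top\mu+\bar Q\nu=0\label{eq_stat}\\
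      & s:=h-Tx-Wy\ge0,\qquad\lambda\ge0\\
      & s_i>0\Rightarrow\lambda_i=\mu_i=0,\qquad
      \lambda_i=0\Rightarrow\mu_i\ge0\qquad(i=1,\dots,r)\;.
    \end{align}
  \end{subequations}
  In particular, $E_0$ has small height.
\end{lemma}
\begin{proof}
  The conditions on~$s$ and~$\lambda$ are the KKT conditions for~$v$
  to minimize~$f_1$. Assume that they hold. For any feasible~$v'$ with
  slack vector~$s'$, we have
  $$f_1(x,u,v')-f_1(x,u,v)=\lambda^\top s'+\tfrac12(v'-v)^\top\bar Q(v'-v)\;.$$
  So the minimizers of~$f_1$ are the feasible~$v'$ with~$\bar
  Q(v'-v)=0$ and with~$s'_i=0$ whenever~$\lambda_i>0$. The conditions
  on~$\mu$ and~$\nu$ are the KKT conditions for~$v$ to minimize~$f_2$
  on this polyhedron. The last claim follows from
  Lemma~\ref{lem_height}.
\end{proof}

Next, we allow~$u$ to change. Part~(i) of the following lemma uses the
cone decomposition of Cook et al.~\cite{cook86}, in the form known
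from test sets for convex integer
optimization~\cite{hemmecke03,murota04}. Note that~$x$ may be
irrational. For given~$x$ and~$y$, we write
$$\delta(g)=(\delta_1(g),\delta_2(g)),\qquad\delta_j(g):=f_j(x,y+g)-f_j(x,y)\;,$$
and we call~$g\in Y$ \emph{improving} at~$(x,y)$ if $Tx+W(y+g)\le h$
and~$\delta(g)\prec0$.

\begin{lemma}\label{lem_step}
  There is a small integer~$\Gamma$ such that the following holds for
  all~$x\in\R^n$.
  \begin{itemize}\itemsep0pt
  \item[(i)] If~$y\in Y(x)$ is not a best response, there is an
    improving step~$g$ with~$\|g\|\le\Gamma$.
  \item[(ii)] In the situation of~(i), let~$D_0$ be a positive integer
    such that~$D_0y$ and~$D_0Tx$ are integer. Assume
    that~$D_0\nabla_vf_j(x,0)$ is integer for~$j=1,2$ or that~$\fQ$ is
    absent. Then~$g$ can be chosen in~$(D_0D)^{-1}\Z^m$ for a small
    positive integer~$D$.
  \item[(iii)] If~$S(x)\neq\emptyset$ and~$f_2(x,\cdot)$ is bounded
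    from below on~$S(x)$, then a best response exists.
  \end{itemize}
\end{lemma}
\begin{proof}
  Symmetric Gaussian elimination gives~$Q_j=G_j^\top\Omega_jG_j$ with
  small integer matrices~$G_j$ and non-negative diagonal
  matrices~$\Omega_j$. Let~$G$ consist of the rows of~$W$, $G_1$,
  $G_2$, and the identity matrix. Given~$y,y'\in Y(x)$, choose a
  closed orthant containing~$G(y'-y)$, and let~$K$ be its preimage
  under~$G$. For all~$g,g'\in K\cap Y$ with~$y+g+g'\in Y(x)$, we have
  \begin{equation}\label{eq_super}
    y+g,\;y+g'\in Y(x)\qquad\text{and}\qquad
    \delta_j(g+g')\ge\delta_j(g)+\delta_j(g')\quad(j=1,2)\;.
  \end{equation}
  The first claim holds since $(Wg)_i$ and~$(Wg')_i$ are at most
  $\max\{0,(W(g+g'))_i\}$. The second holds since the two sides differ
  by~$(G_jg)^\top\Omega_j(G_jg')\ge0$. The cone~$K$ is generated by
  integer vectors of norm at most~$\Delta$, for a small
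  integer~$\Delta$ depending only on~$G$. Applying Carath\'eodory's
  theorem and rounding down the coefficients, we get
  \begin{equation}\label{eq_dec}
    y'-y=g^0+\sum_{i=1}^mw_id^i
  \end{equation}
  with~$w_i\in\N$, $d^i\in K\cap\Z^m$, $\|d^i\|\le\Delta$, $g^0\in K$,
  and~$\|g^0\|\le\Gamma:=m\Delta$. As~$y'-y\in Y$, also~$g^0\in Y$.

  (i) Let~$y'$ be better than~$y$. By~\eqref{eq_dec}, the
  vector~$y'-y$ is a finite sum of vectors~$g\in K\cap Y$ of norm at
  most~$\Gamma$. By~\eqref{eq_super}, each of them satisfies~$y+g\in
  Y(x)$, and the sum of their values~$\delta(g)$ is componentwise at
  most~$\delta(y'-y)\prec0$. So one of them is improving.

  (ii) Let~$\gamma\in\Z^p$ be the $u$-part of the step found in~(i).
  Minimize~$(f_1,f_2)(x,u+\gamma,\cdot)$ lexicographically over the
  polytope of all~$v'$ with~$(u+\gamma,v')\in Y(x)$
  and~$\|v'-v\|\le\Gamma$. By Lemma~\ref{lem_den}, there is a
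  minimizer~$v'\in(D_0D)^{-1}\Z^{m-p}$. Now take~$g=(\gamma,v'-v)$.

  (iii) Fix~$y\in S(x)$ and~$d\in\Z^m$. For large~$w\in\N$, neither
  the feasibility of~$y+wd$ nor the signs of~$\delta_1(wd)$
  and~$\delta_2(wd)$ depend on~$w$. Suppose that~$wd$ is improving for
  all large~$w$. Then~$\delta_1(wd)=0$ for these~$w$, so~$y+wd\in
  S(x)$. The polynomial~$w\mapsto\delta_2(wd)$ vanishes in zero and is
  eventually negative, hence it tends to~$-\infty$, a
  contradiction. So there is a number~$\kappa\ge1$ such that no
  step~$wd$ with~$\|d\|\le\Delta$ and~$w\ge\kappa$ is improving.

  Given any~$y'\in Y(x)$, delete the terms with~$w_i\ge\kappa$
  from~\eqref{eq_dec}, one at a time. By~\eqref{eq_super}, this
  preserves feasibility and does not make the response worse. It thus
  suffices to minimize over the compact set of all~$y'\in Y(x)$
  with~$\|y'-y\|\le(\kappa+1)\Gamma$.
\end{proof}

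We can now prove the central lemma.

\begin{lemma}\label{lem_main}
  For a regular instance, there is a set~$E(f_2)\subseteq\R^{n+m}$ of
  small height such that, for all~$(x,y)\in X\times Y$, we
  have~$(x,y)\in E(f_2)$ if and only if~$y$ is a best response to~$x$.
\end{lemma}
\begin{proof}
  In case~(a), take~$E(f_2):=E_0$.

  In case~(b), the diagonal entries of~$Q_j$ belonging to~$v$
  vanish. As~$Q_j$ is positive semidefinite, there are no products
  of~$u$- and $v$-variables either. Thus~$v$ occurs in~$f_1$ and~$f_2$
  only linearly, with constant coefficients. Fix~$\gamma\in\Z^p$
  with~$\|\gamma\|\le\Gamma$. Then~$\delta(\gamma,e)$ is jointly affine
  in~$x$, $y$, and~$e\in\R^{m-p}$, with small integer coefficients. By
  Lemma~\ref{lem_height}, the set
  $$N_\gamma:=\{(x,y)\mid(\gamma,e)\text{ is improving at }(x,y)\text{ for some }e\}$$
  has small height, uniformly in~$\gamma$. By
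  Lemma~\ref{lem_step}\,(i), we obtain~$E(f_2)$ by removing all
  sets~$N_\gamma$ from the polyhedron given by~$Tx+Wy\le h$.

  In cases~(c) and~(d), the vector~$Tx$ is integer for all~$x\in X$.
  Moreover, $\nabla_vf_j(x,0)$ is integer in case~(c), and~$\fQ$ is
  absent in case~(d). Consider~$(x,u,v)\in E_0\cap(X\times Y)$ such
  that~$(u,v)$ is not a best response. We have no control over the
  denominators of~$v$. However, Lemma~\ref{lem_den} with~$D_0=1$
  yields a vector~$\hat v$ with small common denominator
  and~$(x,u,\hat v)\in E_0$. As~$(u,\hat v)$ has the same objective
  values as~$(u,v)$, it is not a best response either. By
  Lemma~\ref{lem_step}\,(ii), it has an improving step in
  $$\mathcal G:=\{g\in Y\mid\|g\|\le\Gamma,~Dg\in\Z^m\text{ for some }D\in\{1,\dots,\bar D\}\}\;,$$
  where~$\bar D$ is small and independent of~$(x,u,v)$. For
  fixed~$g\in\mathcal G$, the function~$\delta(g)$ is affine
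  in~$(x,y)$ with short coefficients. By Lemmas~\ref{lem_height}
  and~\ref{lem_kkt}, the set
  $$N:=\bigcup_{g\in\mathcal G}\{(x,u)\mid g\text{ is improving at }(x,u,\hat v)
  \text{ for some }\hat v\text{ with }(x,u,\hat v)\in E_0\}$$
  has small height. Let~$E(f_2):=\{(x,u,v)\in E_0\mid(x,u)\notin N\}$.
  We have just shown that each point of~$E(f_2)\cap(X\times Y)$ gives
  a best response. Conversely, let~$(u,v)$ be a best response
  to~$x$. Then~$(x,u,v)\in E_0$, and every~$(u,\hat v)$
  with~$(x,u,\hat v)\in E_0$ is a best response as well. None of these
  has an improving step, so~$(x,u)\notin N$.
\end{proof}

The description of~$E(f_2)$ may be exponentially long, but we only use
it to bound the size of a solution. To verify a solution, we use a
result of Del Pia~\cite[Theorem~3]{delpia23}: for a fixed number of
integer variables, one can minimize a rational convex quadratic
function over the mixed-integer points of a rational polyhedron in
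polynomial time, that is, find an exact minimizer or detect
infeasibility or unboundedness.

\begin{lemma}\label{lem_verify}
  Given a convex instance and a rational point~$(x,y)\in X\times Y$,
  deciding whether~$y$ is a best response to~$x$ belongs to co-NP. For
  fixed~$p$, it belongs to P.
\end{lemma}
\begin{proof}
  If~$y\in Y(x)$ is not a best response, then
  Lemma~\ref{lem_step}\,(ii), with a common denominator~$D_0$ of~$x$
  and~$y$, provides an improving step of polynomial encoding length.

  For fixed~$p$, we first test whether~$y\in S(x)$, using Del Pia's
  algorithm. It remains to minimize~$f_2$ over~$S(x)$, for which we
  use a standard parity argument. For~$\pi\in\{0,1\}^p$, let~$Y_\pi$
  be the set of all~$(u',v')\in Y(x)$ with~$u'\in\pi+2\Z^p$. By
  minimizing~$f_1$ over~$Y_\pi$, we find a point~$y^\pi\in Y_\pi\cap
  S(x)$ if there is one. For any other point~$y'$ in this set, the
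  midpoint of~$y'$ and~$y^\pi$ lies in~$Y(x)$, and its value is below
  the optimal one by~$\frac18(y'-y^\pi)^\top Q_1(y'-y^\pi)$. This
  number must be zero. Hence
  $$Y_\pi\cap S(x)=\{y'\in Y_\pi\mid Q_1(y'-y^\pi)=0,~\nabla_yf_1(x,y^\pi)^\top(y'-y^\pi)=0\}\;.$$
  Del Pia's algorithm minimizes~$f_2$ over each of these at most~$2^p$
  sets.
\end{proof}

\begin{theorem}\label{thm_opt}
  In the optimistic scenario, every regular yes-instance has a
  solution~$(x,y)$ of polynomial encoding length. On regular
  instances, the decision version of~\eqref{bqp} belongs to~$\Stwo$,
  and it belongs to NP for every fixed~$p$.
\end{theorem}
\begin{proof}
  The set~$E:=\{(x,y)\in E(0)\mid Ax+By\le a\}$ has small height. By
  Lemma~\ref{lem_main}, its points in~$X\times Y$ are the feasible
  solutions of~\eqref{bqp}. So Lemma~\ref{lem_short} yields a short
  solution with~$F(x,y)\le\alpha$, which is our certificate. The
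  condition~$y\in S(x)$ is verified by Lemma~\ref{lem_verify}, and all
  other conditions are checked directly.
\end{proof}

The same tools apply to the pessimistic scenario.

\medskip

\underline{Decision version of~\eqref{bqp}, pessimistic scenario}\\[-4ex]
\begin{tabbing}
  Given: \, \= An instance of~\eqref{bqp} and a threshold~$\alpha\in\Q$.\\[1ex]
  Task: \> Determine whether some~$x\in X$ with~$S(x)\ne\emptyset$ satisfies\\
  \> $Ax+By\le a$ and~$F(x,y)\le\alpha$ for \emph{all}~$y\in S(x)$.
\end{tabbing}
Following~\cite{buchheim23}, we remove the universal quantifier by
certifying a worst case separately for the objective function and for
each coupling constraint. Let~$A_i$ and~$B_i$ be the $i$-th rows
of~$A$ and~$B$.

\begin{theorem}\label{thm_pess}
  In the pessimistic scenario, every regular yes-instance has a
  solution~$x$ of polynomial encoding length. On regular instances,
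  the decision version of~\eqref{bqp} belongs to~$\Stwo$, and it
  belongs to NP for every fixed~$p$.
\end{theorem}
\begin{proof}
  Let~$E$ be the set of all~$(x,y^0,\dots,y^k)$ with
  \begin{equation}\label{eq_pess}
    (x,y^0)\in E(-F),\qquad(x,y^i)\in E(-B_iy),\quad
    A_ix+B_iy^i\le a_i\quad(i=1,\dots,k)\;.
  \end{equation}
  It has small height. For a point of~$E$ in~$X\times Y^{k+1}$, the
  vector~$y^0$ maximizes~$F(x,\cdot)$ on~$S(x)$, and~$y^i$
  maximizes~$B_iy$ on~$S(x)$. So~$x$ is feasible and has the
  value~$F(x,y^0)$. Conversely, if~$x$ is feasible, then all
  these~$k+1$ functions are bounded from above on the non-empty
  set~$S(x)$. By Lemma~\ref{lem_step}\,(iii), their maxima are
  attained, so~$x$ extends to a point of~$E$ in~$X\times Y^{k+1}$.

  For a yes-instance, Lemma~\ref{lem_short} thus yields a short such
  point with~$F(x,y^0)\le\alpha$. This certificate is verified
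  by~$k+1$ applications of Lemma~\ref{lem_verify}.
\end{proof}

Both theorems are tight. For~$p=0$, the problem contains integer
linear optimization and is thus NP-complete. For unrestricted~$p$, it
is $\Stwo$-complete. Indeed, hardness holds for binary linear min-max
problems without coupling constraints, where the two scenarios
coincide; see~\cite{jeroslow85} and~\cite[Theorem~1]{sc-int}.

In contrast to the linear case, strict inequalities are needed even
when all variables are continuous. If the follower minimizes~$xy$
over~$y\in[0,1]$ and the coupling constraint is~$y\le0$, then~$x$ is
feasible in the pessimistic scenario exactly when~$x>0$.

\section{Computation of big-M bounds}\label{sec_bigm}

For a continuous follower, Lemma~\ref{lem_kkt} leads to a single-level
reformulation. Given~$M>0$, let~$\mathrm{KKT}_M(f_2)$ be the
mixed-integer linear system consisting of~\eqref{eq_stat} and
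\begin{equation}\label{eq_bigm}
  0\le h-Tx-Wy\le M(\mathbf 1-z),\quad0\le\lambda\le Mz,\quad
  -M\lambda\le\mu\le Mz,\quad z\in\{0,1\}^r\;.
\end{equation}
In the optimistic scenario, the \emph{KKT-based reformulation}
minimizes~$F(x,y)$ subject to~$x\in X$, the coupling constraints,
and~$\mathrm{KKT}_M(0)$. Here one may set~$\mu=0$ and~$\nu=0$, which
gives the classical model of~\cite{fortuny81}. In the pessimistic
scenario, it minimizes~$F(x,y^0)$ subject to~$x\in X$
and~\eqref{eq_pess}, where each condition~$(x,y^i)\in E(f_2)$ is
replaced by its own copy of~$\mathrm{KKT}_M(f_2)$. Both are
mixed-integer quadratic problems with linear constraints.

For followers with integer variables, algorithms usually require
bounded variables. The \emph{bounded reformulation} of an optimistic
instance adds~$\|x\|,\|y\|\le M$ to the leader's constraints
and~$\|y\|\le2M$ to the follower's constraints.

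We call~$M$ \emph{bilevel-correct} for one of these reformulations if
three conditions hold: each of its feasible solutions yields a
feasible solution of~\eqref{bqp} of the same value; it is feasible
if~\eqref{bqp} is; and it retains an optimal solution of~\eqref{bqp}
if there is one.

\begin{theorem}\label{thm_bigm}
  A bilevel-correct value of~$M$ can be computed in polynomial time
  \begin{itemize}\itemsep0pt
  \item[(i)] for the KKT-based reformulation of any convex instance
    with~$p=0$, in both scenarios;
  \item[(ii)] for the bounded reformulation of any regular optimistic
    instance.
  \end{itemize}
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem_short} to the set~$E$ from the proof of
  Theorem~\ref{thm_opt} or~\ref{thm_pess}. If~\eqref{bqp} has an
  optimal solution, we obtain a short optimal mixed-integer point
  of~$E$. If it is merely feasible, we use the objective function zero
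  and obtain some short mixed-integer point of~$E$. It suffices to
  preserve this point without creating wrong solutions.

  (i) The system~$\mathrm{KKT}_M(f_2)$ implies~\eqref{eq_kkt} for
  every~$M$, so there are no wrong solutions. For each best response
  in our short point, the multipliers satisfying~\eqref{eq_kkt} form a
  non-empty set of small height. By Lemma~\ref{lem_height}, we can
  choose them short. Set~$z_i=1$ exactly when~$s_i=0$.
  Then~\eqref{eq_bigm} holds as soon as~$M$ bounds all~$s_i$,
  $\lambda_i$, and~$|\mu_i|$ and all quotients~$|\mu_i|/\lambda_i$
  with~$\lambda_i>0$. These numbers are small.

  (ii) Let~$M$ be at least~$\Gamma$ and at least the norm of our short
  point. By Lemma~\ref{lem_step}\,(i), a response~$y$ with~$\|y\|\le
  M$ is optimal for the bounded follower if and only if it is optimal
  for the original one.

  In both cases, we can thus take~$M=2^{q(L)}$, where~$L$ is the
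  encoding length of the instance and~$q$ is a fixed polynomial.
\end{proof}

\section{Undecidability and irrational solutions}\label{sec_neg}

It remains to show that regularity is needed. By the theorem of Davis,
Putnam, Robinson, and Matiyasevich~\cite{matiyasevich93}, there is an
integer polynomial~$P$ such that no algorithm decides, for a given
positive integer~$\kappa$, whether~$P(\kappa,\cdot)$ has a zero in
positive integers. We move negative terms to the other side, add one
to both sides, and introduce variables for intermediate results. Hence
solvability is undecidable for systems of the form
\begin{equation}\label{dio}\tag{D}
  \xi\ge\mathbf 1\text{ integer},\qquad\text{integer linear equations in }\xi,
  \qquad\text{equations }\xi_i\xi_j=\xi_l\;,
\end{equation}
with a fixed number of variables and equations.

\begin{theorem}\label{thm_undec}
  The decision version of~\eqref{bqp} is undecidable for convex
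  instances with features in~$\Phi$
  \begin{itemize}\itemsep0pt
  \item[(i)] in both scenarios, if~$\Phi$ is $\{\fI,\fT,\fZ\}$,
    $\{\fI,\fT,\fC\}$, or $\{\fI,\fT,\fQ\}$, even for~$F=0$;
  \item[(ii)] in the pessimistic scenario, if~$\Phi=\{\fI,\fQ,\fC\}$.
  \end{itemize}
  This holds for a fixed number of variables and constraints.
\end{theorem}
\begin{proof}
  Replace each equation~$\xi_i\xi_j=\xi_l$ of~\eqref{dio} by
  $$2\xi_it\ge1,\qquad(2\xi_l-1)t\le\xi_j,\qquad
  2\xi_it'\le1,\qquad(2\xi_l+1)t'\ge\xi_j$$
  with new continuous variables~$t,t'\in[0,1]$. These inequalities
  imply~$|2\xi_i\xi_j-2\xi_l|\le1$ and hence~$\xi_i\xi_j=\xi_l$.
  Conversely, if this equation holds, all four are satisfied strictly
  for~$t$ slightly above and~$t'$ slightly below~$1/(2\xi_i)$. We
  write the resulting inequalities as
  \begin{equation}\label{eq_bil}
    b_j(\xi)\,t_j\ge c_j(\xi)\qquad(j=1,\dots,J)\;,
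  \end{equation}
  where~$b_j$ and~$c_j$ are affine and each~$t_j$ is one of the new
  variables. In all constructions, the leader chooses~$\xi$ and~$t$
  subject to the linear constraints, and~$\alpha=0$.

  For~$\{\fI,\fT,\fZ\}$, the follower has variables~$u_j\in\{0,1\}$
  and~$v_j\in\R$ with
  \begin{equation}\label{eq_mc}
    0\le v_j\le u_j,\qquad0\le t_j-v_j\le1-u_j\;,
  \end{equation}
  which is the usual linearization of~$v_j=t_ju_j$. He minimizes
  \begin{equation}\label{eq_obj}
    \sum_j\big(b_j(\xi)v_j-c_j(\xi)u_j\big)\;,
  \end{equation}
  which equals $\sum_ju_j(b_j(\xi)t_j-c_j(\xi))$ on his feasible
  set. Thus~$u=0$ is optimal if and only if~\eqref{eq_bil} holds, and
  it is the only optimal choice if~\eqref{eq_bil} holds strictly. With
  the coupling constraint~$u=0$ and~$F=0$, we get a yes-instance of
  either scenario exactly when~\eqref{dio} is solvable.

  For~$\{\fI,\fT,\fC\}$, we declare~$\xi$ continuous and give the
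  follower additional integer variables~$\xi'$ with the
  constraint~$\xi'=\xi$. Then~$S(x)$ is empty unless~$\xi$ is integer,
  and the same argument applies.

  For~$\{\fI,\fT,\fQ\}$, we further add continuous follower variables
  with constraints
  $$w_j=b_j(\xi)+2v_j-t_j,\qquad w_j'=c_j(\xi)+1-2u_j\;,$$
  and we replace the follower's objective
  by~$\sum_j(w_j^2+w_j'^{\,2})$. Switching~$u_j$ from zero to one
  changes it by
  $$(b_j+t_j)^2-(b_j-t_j)^2+(c_j-1)^2-(c_j+1)^2=4(b_jt_j-c_j)\;,$$
  so the optimal choices of~$u$ are as before.

  For~(ii), the leader has integer variables~$\xi$ and continuous
  copies~$\tilde\xi=\xi$. The follower has~$u$, $v$, and continuous
  variables~$\tilde t_j$, subject to~\eqref{eq_mc} with~$\tilde t_j$ in
  place of~$t_j$. He minimizes~$\sum_j(\tilde t_j-t_j)^2$. His optimal
  solutions are given by~$\tilde t_j=t_j$ and~$v_j=t_ju_j$
  with~$u\in\{0,1\}^J$ arbitrary. Let~$-F$ be~\eqref{eq_obj}
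  with~$\tilde\xi$ in place of~$\xi$, and omit the constraint~$u=0$.
  Then~$F\le0$ holds on all of~$S(x)$ if and only if~\eqref{eq_bil} is
  satisfied.
\end{proof}

In the third construction, the leader is purely continuous and the
follower's objective is a sum of squares of his own variables. If the
leader's variables are declared integer instead, instances of this
kind form a problem in NP by Theorems~\ref{thm_opt}
and~\ref{thm_pess}.

One entry of the table is left. If~$\{\fI,\fQ,\fC\}$ is the only
obstruction contained in~$\Phi$, then~$\fT\notin\Phi$. Recall
that~$\exists\R$ is the class of problems that reduce in polynomial
time to the existential theory of the reals, which is
decidable~\cite{tarski51}.

\begin{theorem}\label{thm_mid}
  In the optimistic scenario, the decision version of~\eqref{bqp} is
  decidable for convex instances without the feature~$\fT$. For convex
  instances with features in~$\{\fI,\fQ,\fC\}$, it is $\exists\R$-hard,
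  and there are yes-instances without any rational feasible solution.
\end{theorem}
\begin{proof}
  Let~$t\in[0,4]$ and~$\tau\in\R$ be leader variables, and let the
  follower minimize~$v^2-2tv+\tau u$ subject to~$u\in\{0,1\}$
  and~$0\le v\le4u$. His best value is zero for~$u=0$ and~$\tau-t^2$
  for~$u=1$. Take two independent copies, with coupling
  constraints~$u=0$ for the first and~$u=1$ for the second. Together
  they express~$\tau=t^2$. Adding~$\tau=2$ forces~$t=\sqrt2$. It is
  $\exists\R$-complete to decide whether a system of
  equations~$t_i=1$, $t_i+t_j=t_l$, and~$t_it_j=1$ has a solution with
  all variables in~$[\frac12,2]$~\cite{abrahamsen22}. As~$t_it_j=1$
  means~$(t_i+t_j)^2-t_i^2-t_j^2=2$, hardness follows.

  To prove decidability, we move all non-linear constraints to bounded
  variables. Write~$y=\hat y+e^1$ with new variables~$\hat y\in\Z^m$
  and~$e^1\in Y\cap[0,1]^m$. Let~$c:=\nabla_yf(x,\hat y)$, which is
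  affine in~$(x,\hat y)$. By Lemma~\ref{lem_step}\,(i), we have~$y\in
  S(x)$ if and only if~$e^1$ is a minimizer of
  $$\varphi(e):=c^\top e+\tfrac12e^\top Q_1e\qquad\text{on}\qquad
  U:=\{e\in Y\mid\|e\|\le\Gamma+1,~We\le h-Tx-W\hat y\}\;.$$
  The vector~$h-Tx-W\hat y$ is integer, since~$\fT$ is absent, and~$U$
  does not change if its entries are truncated
  at~$\pm(m\|W\|(\Gamma+1)+1)$. We enumerate the truncated
  vectors. Each choice amounts to linear constraints on~$(x,\hat y)$
  and makes~$U$ a fixed union of non-empty rational
  polytopes~$P_1,\dots,P_J$. We also enumerate which of them
  contains~$e^1$, say~$P_1$. With further variables~$e^2,\dots,e^J$,
  the condition becomes that each~$e^i$ minimizes~$\varphi$ on~$P_i$
  and that~$\varphi(e^1)\le\varphi(e^i)$ for all~$i$.

  By convexity, $e^i$ minimizes~$\varphi$ on~$P_i$ if and only if it
  lies in a face~$P_i'$ of~$P_i$ such that $(c+Q_1e^i)^\top(z-z')\ge0$
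  for all vertices~$z$ of~$P_i$ and~$z'$ of~$P_i'$. After enumerating
  the faces, these are linear constraints. For a fixed vertex~$z^i$
  of~$P_i'$, they imply~$(c+Q_1e^i)^\top(e^i-z^i)=0$. Hence
  $\varphi(e^i)=(c+Q_1e^i)^\top z^i-\tau_i$, where
  \begin{equation}\label{eq_tau}
    \tau_i=\tfrac12(e^i)^\top Q_1e^i\;.
  \end{equation}
  We treat the~$\tau_i$ as new variables and give them explicit valid
  bounds. This makes the conditions~$\varphi(e^1)\le\varphi(e^i)$
  linear.

  We are left with finitely many problems of the following kind: find
  a mixed-integer point in a rational polyhedron that
  satisfies~$F\le\alpha$ and~\eqref{eq_tau}, where all variables
  in~\eqref{eq_tau} are bounded on the polyhedron. Let the columns of
  the integer matrix~$R$ generate its recession cone. Its
  mixed-integer points are the points~$b+Rw$, where~$w$ is a
  non-negative integer vector and~$b$ is a mixed-integer point of the
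  polyhedron within a computable box. As~$R$ vanishes in the bounded
  coordinates, \eqref{eq_tau} only depends on~$b$. By
  Lemma~\ref{lem_cop}, applied to~$w\mapsto F(b+Rw)-F(b)$, the
  existence of~$w$ with~$F(b+Rw)\le\alpha$ is equivalent to the
  following: alternative~(i) of that lemma holds, or there is such
  a~$w$ with~$\|w\|\le\Lambda$. This is a computable finite Boolean
  combination of polynomial inequalities in~$b$. After enumerating the
  integer coordinates of~$b$, we obtain a sentence in the existential
  theory of the reals.
\end{proof}

Finally, convexity cannot be dropped, not even in the absence of all
four obstructions.

\begin{theorem}\label{thm_nonconvex}
  Without convexity, the decision version of~\eqref{bqp} is
  undecidable in both scenarios, for a purely integer leader and a
  follower who is either purely continuous or purely integer. This
  holds for~$F=0$ and, in the pessimistic scenario, also for~$f=0$.
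\end{theorem}
\begin{proof}
  The leader chooses an integer vector~$x=(\xi_0,\xi)\ge\mathbf 1$
  with~$\xi_0=1$. Write the equations of~\eqref{dio} as
  inequalities~$q_j(\xi)\ge0$ for~$j=1,\dots,J$, and
  homogenize~$2q_j+1$ to a quadratic form~$x^\top H_jx$ with~$H_j$
  symmetric. Its value is positive if~$q_j(\xi)\ge0$ and negative
  otherwise. Let~$H_0:=0$, let~$\beta\ge1$ bound all~$\|H_j\|$, and
  write~$|z|$ for the sum of the entries of~$z$. The follower chooses
  $y^0,\dots,y^J\ge0$ with~$\sum_jy^j=x$ and minimizes
  $$f(y):=\sum_j(y^j)^\top H_jy^j+4\beta(J+1)\sum_{i<j}|y^i|\,|y^j|\;.$$
  For feasible~$y$, choose~$j$ with~$|y^j|$ maximal and
  let~$\varepsilon:=|x|-|y^j|$. In the first sum, the $j$-th term
  differs from~$x^\top H_jx$ by at most~$2\beta|x|\varepsilon$, and the
  other terms have total absolute value at
  most~$\beta\varepsilon^2\le\beta|x|\varepsilon$.
  As~$|y^j|\ge|x|/(J+1)$, the second part of~$f$ is at
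  least~$4\beta|x|\varepsilon$. Therefore
  $$f(y)\ge x^\top H_jx+\beta|x|\varepsilon\;.$$
  So the optimal solutions are exactly those with~$y^j=x$ for an
  index~$j$ minimizing~$x^\top H_jx$, whether or not~$y$ is required to
  be integer. In either scenario, the coupling constraint~$y^0=x$ is
  thus satisfied if and only if~$\xi$ solves~\eqref{dio}. For the last
  claim, omit this constraint, use the above function as~$-F$, and
  take zero as both the follower's objective and the threshold.
\end{proof}

\begin{remark}
  By Lemma~\ref{lem_step}\,(i), a convex follower only has to compare
  responses within a bounded distance, whether or not the instance is
  regular. The three rows of the table reflect what such comparisons
  can express. For regular instances, they reduce to linear conditions
  with short coefficients. In the setting of Theorem~\ref{thm_mid},
  they can multiply two bounded real numbers, which produces
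  irrational solutions. In the setting of Theorem~\ref{thm_undec}, they
  can multiply a bounded real number by an unbounded integer, and this
  suffices to multiply integers. We have not determined the exact
  complexity of the decidable case in Theorem~\ref{thm_mid}.
\end{remark}

\end{document}
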